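# Exact Limits of Blind User Identification with Subquadratic Storage in Gaussian Massive MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind user identification in a massive Multiple Input Multiple Output (MIMO) uplink is studied under a storage constraint. The model is that of Bohnacker and Müller: $M$ antennas, real i.i.d. Gaussian channels and symbols, fixed noise power $\sigma^2>0$, and $N$ training vectors per user, with $M/N\to\alpha<\infty$. The Base Station (BS) compresses each user's training sequence separately to $B$ nats. For $M\ll B\ll M^2$, it is proved that no scheme separates two users with error below $\exp\{-(\kappa+o(1))B/M\}$, and that no scheme reliably identifies more than $\exp\{(R^*+o(1))B/M\}$ users. The constants are given by scalar optimizations. With $\sigma$ known and computation unrestricted, both limits are attained by storing quantized beams or nulls. For $\alpha=0$, the constant $\kappa$ tends to $1$ as $\sigma\to0$ and is asymptotic to $\sigma^{-4}$ as $\sigma\to\infty$.

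## I. Introduction

A BS shared by several private applications must route each received vector to its owner without demodulating it. Bohnacker and Müller [1] propose Nearest Convex Hull Classification (NCHC) for this task and predict its accuracy by the replica method. The NCHC keeps all $MN$ training coordinates of every user. For implementation they suggest an Approximate NCHC (ANCHC), which keeps few vectors [2]. They leave open the comparison with the ANCHC and with optimal classifiers, and the case of many users.

This work determines how far any compressed scheme of this kind can go. Each user is represented by an arbitrary template of $B$ nats, and the classifier is arbitrary. For the Gaussian model of [1], with $\sigma>0$, $M/N\to\alpha<\infty$ and $M\ll B\ll M^2$, we find the best two-user error exponent and the largest number of users, both with sharp constants. In particular, the two-user error can vanish if and only if $B/M\to\infty$.

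Storage tradeoffs for identification are known for memoryless sources [3], [4], and a general storage bound for independent records appears in [5]. Here the source is a random matrix, so the single-letter formulas do not apply. The closest results in MIMO are those of Dai, Liu and Rider [6] and of Santipach and Honig [7], who find the cost of describing one beam of given gain. Our construction stores many such beams. The main contribution is the converse: no other information about the channel is worth more per nat, even to a non-quadratic classifier. We know of no earlier sharp storage limit for this model.

The proof uses no replicas. Its cost function is the rate function of the rank-one spherical integral of Guionnet and Maïda [8], which was extended to sublinear rank in [9] and to coupled integrals in [10]. We also need test matrices of full rank, and prove the required bound directly. We borrow the idea of stabilizing a posterior by a little side information [11], the Stein kernel bound of [12], and the smoothing of decision regions from [13].

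## II. Problem Formulation

### A. System Model

There are $K$ users, called $a$ and $b$ when $K=2$. The BS receives

$$Y_k=\tfrac1{\sqrt M}H_kX_k+\sigma N_k,\qquad y_0=\tfrac1{\sqrt M}H_lx_0+\sigma n_0. \tag{1}$$

Here $H_k$ is $M\times M$, the matrices $X_k,N_k$ are $M\times N$, and all entries of $H_k,X_k,N_k,x_0,n_0$ are independent $\mathcal N(0,1)$. The sender $l$ is uniform. (Equation (2) of [1] prints $1/\sqrt N$ in $y_0$; the analysis there uses $1/\sqrt M$.)

The BS stores templates $T_k=f_k(Y_k)$, each taking at most $e^B$ values, and estimates $l$ from $(T_1,\dots,T_K,y_0)$. All maps may depend on $\sigma$. They are fixed before training and are not charged to storage. Let $P^*_K$ be the infimum of the average error probability. Throughout, $\sigma>0$ is fixed and

$$M/N\to\alpha\in[0,\infty),\qquad \rho:=B/M\to\infty,\qquad \rho=o(M). \tag{2}$$

Put $s=1/(1+\sigma^2)$ and multiply all signals by $\sqrt s$. Given its channel, a user then emits i.i.d. centered Gaussian vectors with covariance $\Sigma=(1-s)I+sHH^T/M$.

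### B. An Intuition for Beams and Nulls

Suppose the BS stores a unit vector $u$ with $u^T\Sigma u=v$. We call it a *beam* if $v>1$ and a *null* if $v<1$. The projection $u^Ty_0$ has variance $v$ for the owner and variance close to $1$ for everybody else.

A random direction has gain $v$ with probability about $e^{-MJ(v)/2}$, for a function $J$ defined below. Naming such a direction in a random codebook therefore costs $MJ(v)/2$ nats. One should choose $v$ to maximize the evidence per nat and fill the memory with such directions. The theorems show that this recipe is optimal.

### C. The Storage Limits

Let $\nu$ be the limiting spectral law of $\Sigma$, a shifted Marčenko–Pastur law on $[1-s,1+3s]$. Let $\varrho$ be the limiting spectral law of $S=YY^T/N$. For $\alpha>0$ and $\Im z>0$, let $\zeta(z)$ be the solution in the upper half-plane of

$$z=\zeta+\alpha\int\frac{x\zeta}{\zeta-x}\,d\nu(x), \tag{3}$$

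extended continuously to real $z$. On the support of the continuous part of $\varrho$, the Ledoit–Péché function [14] is

$$\xi(z)=\Big(\alpha\int\frac{x\,d\nu(x)}{|\zeta(z)-x|^2}\Big)^{-1}.$$

For $\alpha>1$, set $\xi(0)=-\zeta(0)/(\alpha-1)$ at the atom of $\varrho$. For $\alpha=0$, set $\xi(z)=z$.

Let $\mu$ be the image of $\varrho$ under $\xi$, and let $[v_-,v_+]$ be the convex hull of its support. Define

$$J(v)=\sup_\theta\int\log\big(1+\theta(v-x)\big)\,d\mu(x), \tag{4}$$

where $\theta$ must satisfy $1+\theta(v-x)>0$ on $[v_-,v_+]$. Put

$$\phi(v)=v-1-\log v,\qquad g_\lambda(v)=\log(\lambda v+1-\lambda)-\lambda\log v.$$

With $v$ ranging over $(v_-,v_+)\setminus\{1\}$, set

$$e_\lambda=\sup_v\frac{g_\lambda(v)}{J(v)},\qquad \kappa=\sup_{0<\lambda<1}(e_\lambda+e_{1-\lambda}),\qquad R^*=\sup_v\frac{\phi(v)}{J(v)}. \tag{5}$$

**Theorem 1 (Two Users).** *Under (1) and (2), with $\sigma>0$ fixed,*

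$$P_2^*=\exp\{-(\kappa+o(1))B/M\}.$$

**Theorem 2 (Many Users).** *Under the same assumptions, let $K=\lceil e^{RB/M}\rceil$ with $R>0$ fixed. Then $P_K^*\to0$ if $R<R^*$, and $P_K^*\to1$ if $R>R^*$.*

With the constants of $\alpha=0$, both converses hold for every $N$, even if $f_k$ is also given $H_k$.

## III. The Converse Computations

### A. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\langle X,X'\rangle=\operatorname{tr}XX'$, and $\gamma_A=\mathcal N(0,A)$. Relative entropy is $D$, and

$$d(A\|A')=D(\gamma_A\|\gamma_{A'})=\tfrac12\operatorname{tr}\phi(A'^{-1/2}AA'^{-1/2}).$$

The constants $c,C>0$ do not depend on $M$. When a small parameter $\delta$ is fixed, $C$ does not depend on it, but $O(\cdot)$ and $o(\cdot)$ may. "W.h.p." means with probability tending to one.

The event $\|H\|^2>5M$ has probability at most $e^{-cM}$. This is negligible in both theorems, since $\rho=o(M)$. We condition every channel on its complement and rescale by $1+o(1)$ so that $\mathbb E\Sigma=I$. The resulting law $\pi$ of $\Sigma$ is orthogonally invariant, and $cI\preceq\Sigma\preceq CI$.

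A Gaussian law restricted to a convex set keeps its Poincaré and Talagrand inequalities [15]. On our set, $H\mapsto\Sigma$ is $C/\sqrt M$-Lipschitz in Frobenius norm. With $W_2$ the quadratic Wasserstein distance, it follows that

$$\operatorname{Var}\langle Q,\Sigma\rangle\le\tfrac CM\|Q\|_F^2,\qquad W_2(\pi',\pi)^2\le\tfrac CM D(\pi'\|\pi). \tag{6}$$

Let $x\sim\gamma_{\Sigma'}$ given a bounded random matrix $\Sigma'$, and let $p$ be the law of $x$. By Gaussian integration by parts, $\mathbb E[\Sigma'|x]$ is a Stein kernel of $p$. The Stein discrepancy bounds the $W_2$ distance to the standard Gaussian [12, Prop. 3.1]. After a linear change of variables this gives, for $cI\preceq\Gamma\preceq CI$,

$$W_2(p,\gamma_\Gamma)^2\le C\,\mathbb E\|\mathbb E[\Sigma'|x]-\Gamma\|_F^2. \tag{7}$$

Convexity of $D$ gives

$$D(p*\gamma_{\delta I}\,\|\,p'*\gamma_{\delta I})\le W_2(p,p')^2/(2\delta). \tag{8}$$

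**Claim 1 (Spectrum of the Posterior Mean).**

1. *For bounded continuous $f$, $\frac1M\operatorname{tr}f(S)\to\int f\,d\varrho$ and $\frac1M\operatorname{tr}\Sigma f(S)\to\int f\xi\,d\varrho$. Any fixed deviation has probability at most $e^{-cM}$. The law $\mu$ has mean $1$ and variance $\omega>0$.*
2. *If $\alpha\notin\{0,1\}$, the spectral law of $\mathbb E[\Sigma|Y]$ tends to $\mu$ in probability, and its spectrum lies in $[v_--o_P(1),v_++o_P(1)]$.*
3. *The law $\mu$ and the numbers $v_\pm$ are left-continuous in $\alpha>0$.*

*Proof.* Let $\alpha>0$. Up to a shift of $z$, (3) is the subordination equation of a free convolution with a semicircle law. We use three facts from Biane [16].

- The map $z\mapsto p=\Re\zeta(z)$ is a homeomorphism of $\mathbb R$.
- We have $\Im\zeta>0$ exactly when $\alpha\int x^2(p-x)^{-2}d\nu>1$, and then $\alpha\int x^2|\zeta-x|^{-2}d\nu=1$.
- The modulus of continuity of $\zeta$ on the closed half-plane is controlled by the mass of $\alpha x^2d\nu$. Hence $\zeta$ is jointly continuous in $(\alpha,\nu,z)$.

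For our $\nu$, the integral $\int x^2(p-x)^{-2}d\nu$ is infinite on the support, endpoints included, and strictly monotone on either side. So the continuous part of $\varrho$ occupies one interval, whose ends are continuous in $\alpha$, and $\zeta$ stays away from the support of $\nu$. Since $\varrho$ has no atom for $\alpha\le1$, part 3 follows.

The spectrum of $\Sigma$ tends to $\nu$ without outliers. The same description therefore holds w.h.p. for the deterministic equivalent computed from $\Sigma$. For $\alpha\ne1$, its two edges are separated from zero and from each other, the values of $\zeta$ at the edges are separated from the spectrum of $\Sigma$, and its density is bounded below away from the edges.

These are the regularity assumptions of Lin and Pan [17, Cor. 2.3]. Their result states that, w.h.p., all eigenvectors $u_i$ of $S$ with nonzero eigenvalue satisfy

$$\big|u_i^T\Sigma u_i-|\zeta(z_i)|^2/z_i\big|\le M^{-1/7},$$

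where $\zeta$ and the quantiles $z_i$ belong to the deterministic equivalent. Dividing (3) by $\zeta$ and taking imaginary parts gives $|\zeta|^2/z=\xi$. Under the same assumptions, for $\alpha>1$, the normalized trace of $\Sigma$ on $\ker S$ tends to $\xi(0)$ [18, Thm. 2.4].

By invariance, $\mathbb E[\Sigma|Y]$ commutes with every orthogonal matrix that fixes $S$. Its eigenvalues are thus the conditional means of these bounded overlaps. This proves part 2, and the limits in part 1 for $\alpha\ne1$. For polynomial $f$, the limits exist by asymptotic freeness and are polynomials in $\alpha$. Continuity therefore covers $\alpha=1$.

For polynomial $f$, the normalized traces are $C/M$-Lipschitz in the Gaussian entries, on the event that all Gaussian matrices have norm $O(\sqrt M)$. Concentration and polynomial approximation give the deviation bound. For $\alpha=0$, argue in the same way for $\Sigma$ and use $\Pr(\|S-\Sigma\|>\epsilon)\le e^{-cM}$.

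Finally, $\int\xi\,d\varrho=\int z\,d\varrho=1$ while $\int z\xi\,d\varrho=1+s^2$, so $\xi$ is not constant. ∎

**Claim 2 (The Cost Function).** *The map $J:\mathbb R\to[0,\infty]$ is continuous, finite exactly on $(v_-,v_+)$, and zero only at $1$. Near $1$, $J(v)\sim(v-1)^2/(2\omega)$. For $v\in(v_-,v_+)$ and $\epsilon>0$, there is a continuous $w>0$ with*

$$\int w\,d\mu=1,\qquad \Big|\int xw\,d\mu-v\Big|\le\epsilon,\qquad \int\phi(w)\,d\mu\le J(v).$$

*Proof.* The function $J$ is lower semicontinuous. Outside $(v_-,v_+)$, letting $|\theta|\to\infty$ shows that it is infinite. Inside, it is finite and convex, being the supremum over $(a,\theta)$ of the affine functions $\int\log(a-\theta x)d\mu+1-a+\theta v$. This gives continuity. The objective in (4) is concave in $\theta$, and its expansion at $\theta=0$ gives positivity and the behavior near $1$.

Let $v>1$; the case $v<1$ is symmetric. Put $w_\theta=1/(1+\theta(v-x))$. The objective has derivative $\int(v-x)w_\theta\,d\mu$, and

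$$1-\int w_\theta\,d\mu=\theta\int(v-x)w_\theta\,d\mu.$$

If the derivative vanishes at an allowed $\theta$, take $w=w_\theta$. Otherwise take $\theta$ close to $1/(v_+-v)$, and add the missing mass as a continuous bump near $v_+$. The displayed identity gives the required mean, and the bump only decreases $-\int\log w\,d\mu$. ∎

In particular, the constants in (5) are positive and finite.

### B. The Isolated User

Fix one user and its template $T$. The law of a new signal given $T$ may be far from Gaussian. We repair this by giving the classifier a little side information. It suffices to prove the converses along subsequences.

**Claim 3 (Stable Refinement).** *Along a subsequence there is a variable $Z$, drawn given $(\Sigma,T)$, with $I(Z;\Sigma|T)=o(B)$ and the following property. Put $U=(T,Z)$ and $V=\mathbb E[\Sigma|U]$. Call $F$ admissible if it includes $U$ and $I(F;\Sigma|U)=o(B)$. Then every admissible $F$ satisfies*

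$$\mathbb E\|\mathbb E[\Sigma|F]-V\|_F^2=o(\rho). \tag{9}$$

*Proof.* Let $m_M(j)$ be the supremum of $\rho^{-1}\mathbb E\|\mathbb E[\Sigma|T,Z]-I\|_F^2$ over all $Z$ with $I(Z;\Sigma|T)\le B/j$. It is bounded by (6).

Pass to a subsequence on which $m_M(j)\to m(j)$ for every integer $j\ge1$, and let $m(j)\downarrow m$. Choose $j_M\to\infty$ so slowly that $m_M(j_M)\to m$, and let $Z$ attain this supremum up to $o(1)$.

An admissible $F$ is eventually feasible for each fixed $j$. Hence $\mathbb E\|\mathbb E[\Sigma|F]-I\|_F^2\le(m+o(1))\rho$. Pythagoras gives (9). ∎

Write $\pi_U$ for the posterior of $\Sigma$, and put

$$\imath(U)=-\log\Pr(T)+D(\pi_U\|\pi_T).$$

This is the relative entropy, given $U$, of the channel and all its samples with respect to their prior. Since $\Pr(-\log\Pr(T)>B+u)\le e^{-u}$, we have

$$\mathbb E(\imath(U)-B)_+=o(B). \tag{10}$$

By (6), there is a constant $C_1$ such that $\|V-I\|_F^2\le C_1\rho$ holds both in mean and w.h.p.

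**Claim 4 (The Residual).** *Let $F$ be admissible and $\Delta=\Sigma-V$. Let $Q,Q'$ be symmetric functions of $F$, uniformly of operator norm $O(1)$ and squared Frobenius norm $O(\rho)$. Then*

$$\mathbb E\|Q'\Delta Q\|_F^2=o(\rho). \tag{11}$$

*If also $|\operatorname{tr}Q|=O(\rho)$ uniformly, then*

$$\mathbb E\|\mathbb E[\Delta Q\Delta|F]\|_F^2=o(\rho). \tag{12}$$

*Proof.* Fix $\delta>0$. Let $P$ project onto the span of the eigenvectors of $Q$ and $Q'$ whose eigenvalues exceed $\delta$ in modulus. Its rank $r$ is at most $C\rho/\delta^2$, and

$$\|Q'\Delta Q\|_F\le C\|P\Delta P\|_F+C\delta\sqrt\rho.$$

Enlarge $F$ to $F'$ by revealing $P\Sigma P$ to precision $\delta^2$ in operator norm. A net does this with $O(r^2)=o(B)$ nats, so $F'$ is admissible. Moreover,

$$\|P\Delta P\|_F\le2\delta^2\sqrt r+\|\mathbb E[\Sigma|F']-V\|_F.$$

By (9), the left side of (11) is at most $C\delta^2\rho+o(\rho)$. Let $\delta\to0$.

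For (12), split $Q=Q_1+Q_2$, where $Q_1$ carries the eigenvalues of modulus above $\delta$. Both $Q_1$ and $X=\mathbb E[\Delta Q_1\Delta|F]$ have bounded operator norm and nuclear norm $O(\rho)$. Expanding in their eigenbases and applying (11),

$$\mathbb E\|X\|_F^2=\mathbb E\operatorname{tr}(X\Delta Q_1\Delta)\le\mathbb E\big\||X|^{1/2}\Delta|Q_1|^{1/2}\big\|_F^2=o(\rho).$$

Next, $\Delta Q_2\Delta$ differs from $\Psi(\Sigma)=(\Sigma-I)Q_2(\Sigma-I)$ by at most $C\delta\|V-I\|_F$ in Frobenius norm. The map $\Psi$ is $C\delta$-Lipschitz, so (6) gives

$$\mathbb E\Big\|\mathbb E[\Psi|F]-\int\Psi\,d\pi\Big\|_F^2\le C\delta^2\rho.$$

By invariance and (6), $\int\Psi\,d\pi=c_1Q_2+c_2(\operatorname{tr}Q_2)I$ with $|c_1|,|c_2|\le C/M$. Since $\operatorname{tr}Q_2=O(\rho)$, its squared norm is $O(\rho^2/M)=o(\rho)$. Let $\delta\to0$. ∎

The next claim is the central step. It shows that a Gaussian change-of-measure bound remains valid for the true law of the signal, even for events of probability $e^{-O(\rho)}$.

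**Claim 5 (Gaussian Comparison).** *Let $F$ be admissible and $L$ constant. Let a set $\mathcal A\subset\mathbb R^M$ and a matrix $\Gamma$ be functions of $F$. On the event that*

$$L^{-1}I\preceq\Gamma\preceq LI,\qquad \|\Gamma-I\|_F^2,\ \|V-I\|_F^2,\ |\operatorname{tr}(\Gamma-V)|\le L\rho,\qquad \gamma_\Gamma(\mathcal A)\ge\tfrac12,$$

*we have $\log\mathbb E[\gamma_\Sigma(\mathcal A)|F]\ge-d(\Gamma\|V)-o_P(\rho)$.*

*Proof.* Off this event, set $\Gamma=V$. Put $Q=V^{-1}(\Gamma-V)V^{-1}$. Claim 4 applies to $Q$, because

$$\operatorname{tr}Q=\operatorname{tr}(\Gamma-V)+\langle V^{-2}-I,\Gamma-V\rangle=O(\rho).$$

*Step 1: a trace comparison.* Let $X=\Sigma^{1/2}Q\Sigma^{1/2}$ and $X_0=V^{1/2}QV^{1/2}$. If $f(x)=x^2f_0(x)$ with $f_0$ continuous, then

$$\mathbb E\big|\mathbb E[\operatorname{tr}f(X)|F]-\operatorname{tr}f(X_0)\big|=o(\rho). \tag{13}$$

For $f=x^2$, the difference is $2\langle QVQ,\mathbb E[\Delta|F]\rangle+\langle Q,\mathbb E[\Delta Q\Delta|F]\rangle$, which (9) and (12) control.

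For $f=x^j$ with $j\ge3$, expand $\operatorname{tr}(QV+Q\Delta)^j$. Each term containing $\Delta$ contains, cyclically, a factor $Q\Delta Q$ and one further $Q$. It is therefore at most $C\|Q\Delta Q\|_F\|Q\|_F$, which (11) controls.

Since $\|X\|_F^2+\|X_0\|_F^2=O(\rho)$, polynomial approximation of $f_0$ gives (13).

*Step 2: a tilted covariance.* Choose $c<1$ such that $I+X_0=V^{-1/2}\Gamma V^{-1/2}\succeq cI$. Put

$$\chi(x)=\max(1+x,c),\qquad \tilde\Sigma=\Sigma^{1/2}\chi(X)\Sigma^{1/2}.$$

Applying (13) to $\phi\circ\chi$ and to $(\chi(x)-1-x)^2$ gives

$$\mathbb E[d(\tilde\Sigma\|\Sigma)|F]=d(\Gamma\|V)+o_P(\rho),\qquad \mathbb E\|\tilde\Sigma-\Sigma-\Sigma Q\Sigma\|_F^2=o(\rho). \tag{14}$$

Fix a small $\delta$ and draw $\tilde x\sim\gamma_{\tilde\Sigma-\delta I}$. Then $I(\tilde x;\Sigma|F)\le\mathbb E\,d(\tilde\Sigma-\delta I\|I)\le CM=o(B)$. So $F'=(F,\tilde x)$ is admissible. We also have

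$$\Sigma+\Sigma Q\Sigma=\Gamma+\Delta+VQ\Delta+\Delta QV+\Delta Q\Delta.$$

Using (14), and applying (9) and (12) to $F'$, we get $\mathbb E\|\mathbb E[\tilde\Sigma|F']-\Gamma\|_F^2=o(\rho)$. By (7), the law $\tilde p$ of $\tilde x$ given $F$ satisfies

$$W_2(\tilde p,\gamma_{\Gamma-\delta I})^2=o_P(\rho). \tag{15}$$

*Step 3: smoothing the set.* Let $q(x)=\Pr(x+\sqrt\delta\,n\in\mathcal A)$ with $n\sim\gamma_I$, and let $h=\sqrt{-2\log q}$. A standard Gaussian conditioned on an event of probability $q$ has mean of norm at most $\sqrt{-2\log q}$. Thus $|\nabla\log q|\le h/\sqrt\delta$, and $h$ is $\delta^{-1/2}$-Lipschitz.

Under $\gamma_{\Gamma-\delta I}$, the mean of $q$ is at least $1/2$. Hence $q\ge1/4$ with probability at least $1/3$. The Poincaré inequality then gives $\int h^2d\gamma_{\Gamma-\delta I}\le C/\delta$. With (15), this yields $\int h^2d\tilde p=o_P(\rho)$.

The Donsker–Varadhan inequality gives

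$$\log\mathbb E[\gamma_\Sigma(\mathcal A)|F]\ge-\tfrac12\int h^2d\tilde p-\mathbb E[d(\tilde\Sigma-\delta I\,\|\,\Sigma-\delta I)|F].$$

With $A_t=A'+t(A-A')$, one has

$$d(A\|A')=\tfrac12\int_0^1(1-t)\operatorname{tr}\big[(A_t^{-1}(A-A'))^2\big]dt.$$

Subtracting $\delta I$ from both arguments therefore multiplies $d$ by at most $1+C\delta$. Use (14) and $d(\Gamma\|V)\le C\rho$, and let $\delta\to0$. ∎

### C. The Storage Constraint

It remains to determine which matrices $V$ a template can produce. Below, $O$ is a Haar orthogonal matrix.

**Claim 6 (Full-Rank Spherical Integral).** *Let $A,\Theta$ be symmetric $n\times n$ matrices with $n\ge2$, $\operatorname{tr}A=0$, $\|A\|\le C$ and $\|\Theta\|\le1$. For $0\le\tau\le n$,*

$$\log\mathbb E\,e^{\tau\langle\Theta,OAO^T\rangle}\le\frac{\tau^2}n\Big(\frac{\operatorname{tr}A^2}n+C\|\Theta\|+\frac C{\sqrt n}\Big)\|\Theta\|_F^2.$$

*Proof.* Call the left side $\psi(\tau)$. Put $X=OAO^T$, $f=\langle\Theta,X\rangle$ and $h=\|X\Theta-\Theta X\|_F$.

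For derivatives along the generators $e_ie_j^T-e_je_i^T$, $i<j$, the Laplacian of $f$ is $-2nf$ and $|\nabla f|^2=2h^2$. Integration by parts gives

$$\psi'(\tau)=\tfrac\tau n\,\mathbb E_\tau h^2,$$

where $\mathbb E_\tau$ refers to the law tilted by $e^{\tau f}$.

The traceless symmetric matrices form an irreducible representation of dimension $(n-1)(n+2)/2$. Hence

$$\mathbb E_0h^2=n\operatorname{Var}f\le2\,\frac{\operatorname{tr}A^2}{n}\,\|\Theta\|_F^2.$$

Since $\psi\ge0$ and $h\le C\|\Theta\|_F$, the tilted law has relative entropy at most $\tau\psi'\le Cn\|\Theta\|_F^2$. The function $h$ is $C\|\Theta\|$-Lipschitz in $O$, which may be taken in $SO(n)$. Concentration there gives $\mathbb E_0\exp\{cn(h-\mathbb E_0h)^2/\|\Theta\|^2\}\le2$. By Donsker–Varadhan,

$$\mathbb E_\tau(h-\mathbb E_0h)^2\le C(\|\Theta\|^2+1/n)\|\Theta\|_F^2.$$

Combine the last two displays and integrate $\psi'$. ∎

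**Claim 7 (Storage Constraint).** *For fixed $L>0$, let $J_L(v)=\min\{J(v),L(v-1)^2\}$. Then $\operatorname{tr}J_L(V)\le(2+o_P(1))\rho$.*

*Proof.* Fix $\epsilon>0$. Call a symmetric matrix $A$ *$\eta$-typical* if its spectrum lies in $[v_--\eta,v_++\eta]$, its spectral law is within Wasserstein distance $\eta$ of $\mu$, and $|\operatorname{tr}(A-I)|\le\rho$.

*Step 1: a test matrix.* We find $\eta>0$ and, for each $V$ with $\|V-I\|_F^2\le C_1\rho$, a matrix $\Theta$ with $\|\Theta\|_F^2=O(\rho)$. They will satisfy, for large $M$ and every $\eta$-typical $A$,

$$\log\mathbb E_O\,e^{\frac M2\langle\Theta,OAO^T-V\rangle}\le-\tfrac M2\big(\operatorname{tr}J_L(V)-\epsilon\rho\big). \tag{16}$$

Diagonalize $V$ and fix a small $\delta$. Order the eigenvalues so that $|v_i-1|>\delta$ exactly for $i\le r$. Then $r\le C_1\rho/\delta^2=o(M)$. Take $\Theta=\operatorname{diag}(\theta_i)$ as follows.

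- For $i>r$, set $\theta_i=(v_i-1)/\omega$.
- For $i\le r$, choose $\theta_i$ such that the integral in (4) exceeds $J_L(v_i)-\delta^3$. By compactness, finitely many values suffice, and $1+\theta_i(v_i-x)$ can be kept uniformly positive on $[v_-,v_+]$.

The exponent in (16) is $\frac M2\sum_i\theta_i(o_i^TAo_i-v_i)$, where $o_i$ are the rows of $O$.

First condition on $o_1,\dots,o_r$. By interlacing, the compression of $A$ to their orthogonal complement has spectral mean $1+O(\rho/M)$ and spectral variance at most $\omega+C\eta+o(1)$. The error in the mean contributes $O(\rho\sqrt{M\rho})=o(B)$ to the exponent. By Claim 6, the terms $i>r$ contribute to the logarithm at most

$$-\frac M2\big(1-C\delta-C\eta\big)\sum_{i>r}\frac{(v_i-1)^2}{2\omega}+o(B).$$

Now integrate $o_r,\dots,o_1$ in turn. For $u$ uniform on the unit sphere of $\mathbb R^n$ and $G\succ0$, the volume formula for an ellipsoid gives $\mathbb E(u^TGu)^{-n/2}=(\det G)^{-1/2}$. Taking $G=I+\theta(vI-A')$ and using $1+x\le e^x$,

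$$\mathbb E\,e^{\frac n2\theta(u^TA'u-v)}\le\det\big(I+\theta(vI-A')\big)^{-1/2}.$$

Apply this with $n=M-i+1$, $\theta=M\theta_i/n$, and $A'$ the current compression of $A$. By interlacing, for small $\eta$ and large $M$, the bound is at most $\exp\{-\frac M2(J_L(v_i)-2\delta^3)\}$.

Since $r\delta^3\le C_1\delta\rho$, the behavior of $J$ near $1$ gives (16) for small $\delta$ and $\eta$.

*Step 2: the matrix that the template describes.* We find an orthogonally invariant random matrix $A$, a function of the channel and its samples, with two properties. The event $\mathcal E$ that $A$ is $\eta$-typical holds w.h.p., and

$$\mathbb E\|\mathbb E[A|U,1_{\mathcal E}]-V\|_F^2=o(\rho). \tag{17}$$

For $\alpha=0$, take $A=\Sigma$ and use (9). This choice needs no assumption on $N$ and allows $T$ to depend on $H$.

For $\alpha>0$, extend the training sequence by fresh samples. Write $y^n$ for the first $n$ samples and $A_n=\mathbb E[\Sigma|y^n]$. Orthogonality of martingale increments and the chain rule give

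$$\sum_{n\ge N}\mathbb E\|A_{n+1}-A_n\|_F^2\le CM,\qquad \sum_{n\ge N}I(Z;y_{n+1}|y^n)\le I(Z;\Sigma|T)=o(B).$$

Choose $\alpha''<\alpha'<\alpha$ close to $\alpha$, with $1\notin[\alpha'',\alpha']$. For some $n\in[M/\alpha',M/\alpha'']$, both summands are $o(\rho)$. Take $A=A_n$. It is $\eta$-typical w.h.p., by Claim 1 and $\operatorname{Var}\operatorname{tr}A_n\le\operatorname{Var}\operatorname{tr}\Sigma\le C$.

Let $y'$ be $y_{n+1}$ plus independent $\gamma_I$ noise. By (7) and (8),

$$\mathbb E\,D(P_{y'|y^n,Z}\,\|\,\gamma_{A_n+I})\le I(Z;y_{n+1}|y^n)+C\,\mathbb E\|A_{n+1}-A_n\|_F^2=o(\rho).$$

Replacing a centered law by the Gaussian with the same covariance can only decrease its divergence from a centered Gaussian. For spectra in $[c,C]$, $d$ is at least a constant times the squared Frobenius distance. Therefore

$$\mathbb E\|\mathbb E[\Sigma|y^n,Z]-A_n\|_F^2=o(\rho).$$

The pair $(U,1_{\mathcal E})$ is admissible and is a function of $(y^n,Z)$. Thus (9) gives (17).

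*Step 3: entropy.* Let $\mathcal G$ be the event that $\|V-I\|_F^2\le C_1\rho$ and $\operatorname{tr}J_L(V)>(2+2\epsilon)\rho$. For a value of $U$ in $\mathcal G$, put

$$f(A)=\tfrac M2\,1_{\mathcal E}\big(\langle\Theta,A-V\rangle+(2+\epsilon)\rho\big).$$

By (16), $e^f$ has mean at most one under the prior law of $A$. Hence $\mathbb E[f|U]\le\imath(U)$. Integrating over $\mathcal G$, and using (10), (17) and Cauchy–Schwarz,

$$(1+\epsilon/2)B\Pr(\mathcal G\cap\mathcal E)\le B\Pr(\mathcal G)+o(B).$$

Since $\Pr(\mathcal E)\to1$, this forces $\Pr(\mathcal G)\to0$. ∎

For fixed $\lambda\in(0,1)$ and large $L$, we have $g_\lambda\le e_\lambda J_L$ and $\phi\le R^*J_L$ on $[c,C]$. Claim 7 therefore gives

$$\tfrac12\operatorname{tr}g_\lambda(V)\le(e_\lambda+o_P(1))\rho,\qquad d(V\|I)\le(R^*+o_P(1))\rho. \tag{18}$$

### D. The Coupled Users

*Converse of Theorem 1.* Refine the two templates independently. Then $F=(U_a,U_b)$ is admissible for both users. The Chernoff divergence of $\gamma_{V_a}$ and $\gamma_{V_b}$ is

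$$\mathcal C_\lambda=\tfrac12\big[\log\det(\lambda V_a+(1-\lambda)V_b)-\lambda\log\det V_a-(1-\lambda)\log\det V_b\big].$$

The encoders may be designed together, so the eigenvectors of $V_a$ and $V_b$ may overlap. We first show that this brings no gain.

Fix $\lambda$, and put $X=\lambda(V_a-I)$ and $X'=(1-\lambda)(V_b-I)$. On $[0,1]^2$, define

$$G=(I+pX+qX')^{-1},\qquad \psi(p,q)=\log\det G.$$

Then $\psi_{pp}=\operatorname{tr}(GXGX)$. Work in an eigenbasis of $G^{1/2}X'G^{1/2}$, with eigenvalues $x_i$. Shifting $q$ by $t$ turns $\psi_{pp}$ into

$$\sum_{i,j}\frac{(G^{1/2}XG^{1/2})_{ij}^2}{(1+tx_i)(1+tx_j)},$$

which is convex in $t$. Thus $\psi_{ppqq}\ge0$. Integrating this inequality against $(1-p)(1-q)$ gives

$$\log\frac{\det(I+X+X')}{\det(I+X)\det(I+X')}\le\langle X,(I+X')^{-1}-I\rangle+\langle X',(I+X)^{-1}-I\rangle+\langle X,X'\rangle.$$

The matrices $X$ and $X'$ are independent and centered. By (6), each term on the right has second moment $O(\rho/M)$. With (18),

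$$\mathcal C_\lambda\le\tfrac12\operatorname{tr}g_\lambda(V_a)+\tfrac12\operatorname{tr}g_{1-\lambda}(V_b)+o_P(1)\le(\kappa+o_P(1))\rho.$$

The map $\lambda\mapsto\mathcal C_\lambda$ is $C\|V_a-V_b\|_F^2$-Lipschitz. A finite grid therefore gives the same bound for $\max_\lambda\mathcal C_\lambda$.

At the maximizing $\lambda$, let $\Gamma^{-1}=(1-\lambda)V_a^{-1}+\lambda V_b^{-1}$. Chernoff's identity gives

$$d(\Gamma\|V_a)=d(\Gamma\|V_b)=\max_\lambda\mathcal C_\lambda.$$

The norm conditions of Claim 5 hold w.h.p. for large $L$. For the trace condition, (6) gives $\operatorname{tr}(V_k-I)=O_P(1)$. Now apply

$$|\operatorname{tr}(A-I)+\operatorname{tr}(A^{-1}-I)|\le C\|A-I\|_F^2$$

to $A=V_a,V_b,\Gamma$.

One of the two decision regions has $\gamma_\Gamma$-measure at least $1/2$. Apply Claim 5 to that region and to the user for whom it is the wrong decision. The error probability given $F$ is at least $\frac12\exp\{-(\kappa+o_P(1))\rho\}$. Averaging over $F$ completes the proof. ∎

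*Converse of Theorem 2.* Let $R=R^*+4\epsilon$, and suppose that the success probability stays above $p>0$ along a subsequence. The decision regions satisfy $\sum_k\gamma_I(\mathcal A_k)=1$.

At least a fraction $p/2$ of the users succeed with probability at least $p/2$. By Markov's inequality, one of them also has a region $\mathcal A$ with $\mathbb E\gamma_I(\mathcal A)\le4/(pK)$. Thus $\gamma_I(\mathcal A)\le e^{-(R^*+3\epsilon)\rho}$ w.h.p. Refine this user's template.

Under $\gamma_V$, the variable $\log(d\gamma_V/d\gamma_I)$ has mean $d(V\|I)$. Up to a constant, it is a Gaussian quadratic form with matrix $(V-I)/2$. The Hanson–Wright inequality and (18) give, w.h.p.,

$$\gamma_V(\mathcal A)\le e^{d(V\|I)+\epsilon\rho}\gamma_I(\mathcal A)+e^{-c\rho}\le e^{-c'\rho}.$$

Let $p_U=\mathbb E[\gamma_\Sigma|U]$. For a small fixed $\delta$, adding a sample from $\gamma_{\Sigma-\delta I}$ to $U$ is admissible. Hence (7)–(9) give $D(p_U\|\gamma_V)=o_P(\rho)$. By data processing, w.h.p.,

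$$p_U(\mathcal A)\le\frac{D(p_U\|\gamma_V)+\log2}{c'\rho}=o_P(1).$$

The other templates are independent of this user, so its success probability is $\mathbb E\,p_U(\mathcal A)\to0$. This is a contradiction. ∎

## IV. The Beam Construction

We use random codebooks and randomized encoders. Fixing a good realization gives a deterministic scheme with no larger average error.

Fix $v\in(v_-,v_+)\setminus\{1\}$ and a small $\epsilon$, and take $w$ from Claim 2. Extend $w\circ\xi$ continuously to $\mathbb R$, between two positive constants, and put $W=(w\circ\xi)(S)$. Let $\Sigma'$ be the covariance of any other user. By Claim 1 and concentration of $\Sigma'$, outside probability $e^{-cM}$,

$$\Big|\frac{\operatorname{tr}\Sigma W}M-v\Big|\le2\epsilon,\qquad \Big|\frac{\operatorname{tr}\Sigma'W}M-1\Big|\le2\epsilon,\qquad d(W\|I)\le\frac M2(J(v)+\epsilon). \tag{19}$$

The encoder simulates a draw from $\gamma_W$ by rejection sampling, as in [19]. Let $\Lambda=d\gamma_W/d\gamma_I$ and $\tau=\frac M2(J(v)+2\epsilon)$. It scans $\lceil e^{\tau+\epsilon M/2}\rceil$ independent codewords $g\sim\gamma_I$, and accepts each with probability

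$$e^{-\tau}\Lambda(g)\,1\{\Lambda(g)\le e^\tau\}.$$

It stores the first accepted index, or index $1$ if none is accepted.

By Hanson–Wright, $\gamma_W(\Lambda>e^\tau)\le e^{-cM}$. Each trial therefore succeeds with probability at least $e^{-\tau}/2$, and the stored codeword is within total variation $e^{-cM}$ of $\gamma_W$.

Repeat this independently

$$r=\Big\lfloor\frac{2\rho}{J(v)+4\epsilon}\Big\rfloor$$

times, which uses at most $B$ nats. Let $G$ be the $M\times r$ matrix of stored codewords, divided by $\sqrt M$.

*Achievability of Theorem 1.* Use gains $v_a,v_b$ with independent codebooks, and compute $[G_a,G_b]^Ty_0$. Given channels and templates, this vector is Gaussian with covariance $[G_a,G_b]^T\Sigma_l[G_a,G_b]$.

Apply (19), Hanson–Wright, and a net of size $9^{r_a+r_b}=e^{o(M)}$. Outside probability $e^{-cM}$, this covariance is within $3\epsilon$ in operator norm of

$$\operatorname{diag}(v_aI,I)\ \text{ if } l=a,\qquad \operatorname{diag}(I,v_bI)\ \text{ if } l=b.$$

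Use the likelihood ratio test between these two nominal laws. The covariance error changes the log-determinant in the Chernoff bound by at most $C\epsilon(r_a+r_b)$, with $C$ independent of $\epsilon$. For each $\lambda\in(0,1)$, the error probability is thus at most

$$\exp\Big\{-\frac{r_a}2g_\lambda(v_a)-\frac{r_b}2g_{1-\lambda}(v_b)+C\epsilon(r_a+r_b)\Big\}+e^{-cM}.$$

Let $\epsilon\to0$, then optimize $v_a$, $v_b$ and $\lambda$. ∎

*Achievability of Theorem 2.* Use one gain $v$ with $\phi(v)/J(v)>R$. Declare the unique $k$ with $\big|\|G_k^Ty_0\|^2/r-v\big|\le\sqrt\epsilon$, if there is one.

The sender passes this test w.h.p., since $r\to\infty$. By the chi-square Chernoff bound, any other user passes with probability at most

$$\exp\{-\tfrac r2(\phi(v)-C\sqrt\epsilon)\}+e^{-cM}.$$

For small $\epsilon$, the union bound over $K$ users tends to zero. ∎

## V. Results

*The storage threshold.* For fixed $\sigma>0$ and $M/N\to\alpha<\infty$, we have $P_2^*\to0$ if and only if $B/M\to\infty$. Sufficiency follows from Theorem 1 and monotonicity in $B$.

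For necessity, suppose that $P_2^*\to0$ with $B/M$ bounded along a subsequence. Raise the budget to $\rho M$, where $\rho\to\infty$ more slowly than both $M$ and $-\log P_2^*$. The old scheme then contradicts Theorem 1.

*Closed form for long training.* Let $\alpha=0$ and write $v=1+s(t-1)$, so that $t\in(0,4)$ is the gain of $HH^T/M$. Then

$$J=\begin{cases}t-1-\log t,&0<t\le2,\\ 1-\log(4-t),&2\le t<4.\end{cases} \tag{20}$$

To see this, work in the variable $t$. Stationarity in (4) says that $t$ equals the R-transform $1/(1-\theta)$ of the Marčenko–Pastur law. This solution is allowed for $t<2$, where $dJ/dt=\theta=1-1/t$. For $t\ge2$, the supremum is approached at the boundary $\theta=1/(4-t)$, and continuity fixes the constant.

*A simple bound for every scheme.* Comparing derivatives in (20) gives $J\ge\phi(t)$. Also $\phi(v)\le s\phi(t)$ by convexity, and $g_\lambda\le\lambda\phi$. Therefore

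$$\kappa\le R^*\le\frac1{1+\sigma^2}.$$

Since the converse for $\alpha=0$ holds for every $N$, this bound holds for every $\alpha$.

For example, let an ANCHC keep $n$ vectors per user at $q$ bits per coordinate, with $1\ll nq\ll M$. Its error is at least $2^{-(1+o(1))nq/(1+\sigma^2)}$. This holds however long the training sequence is and however each user's vectors are selected from it.

*Low noise.* Let $\alpha=0$. Take $\lambda=1/2$, let $\sigma\to0$, and then let $t\to0$. Since $2g_{1/2}(t)/\phi(t)\to1$, both $\kappa$ and $R^*$ tend to $1$. Deep nulls approach this limit. An error floor set by storage remains, however small the noise is.

*High noise.* Let $\alpha=0$. From (20),

$$\max_t\frac{(t-1)^2}{J}=4,\qquad\text{attained at }t=3.$$

Indeed, $4J-(t-1)^2$ has derivative $2(t-1)(2-t)/t$ on $(0,2)$ and $2(t-2)(t-3)/(4-t)$ on $(2,4)$. Its minima are at $t=1$ and $t=3$, and both equal zero. Expanding $\phi$ and $g_\lambda$ at $v=1$ now gives

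$$\kappa\sim\sigma^{-4},\qquad R^*\sim2\sigma^{-4}\qquad(\sigma\to\infty).$$

Beams of gain $3$, each costing half a nat per antenna, are asymptotically optimal. This gain lies outside the range $t\le2$ described by the R-transform, and hence by the Free Fourier Transform used in [1]. Within that range, the constant $4$ would drop to $1/(1-\log2)\approx3.26$.

Spreading the budget over many weak directions, $t\to1$, gives only $s^2/2$ in place of $\kappa$. At both noise extremes this is half the optimum.

## VI. Conclusion

For the Gaussian model of [1] with positive noise, $M/N\to\alpha<\infty$ and separate templates of $M\ll B\ll M^2$ nats, the best two-user error exponent is $\kappa B/M$ to first order. The logarithm of the largest number of users is $R^*B/M$ to first order. Quantized beams or nulls with a quadratic test attain both limits.

The theorems do not cover storage of order $M^2$ or more, which includes the uncompressed NCHC, or templates computed jointly from several users. The construction searches exponentially large codebooks. Whether an efficient encoder attains the same constants remains open.
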